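\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[4]

\begin{document}
\title{\textbf{Sharp lower bounds on the number of measurements for the $D$-RIP with tight frames}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Huang, Wang, Zhang and Wang guarantee recovery by $l_1$-analysis under the $D$-RIP condition $\delta_{ts}<t/(4-t)$, $0<t<4/3$. This paper studies how few measurements such a condition allows. Let $\delta\in(0,1)$ be fixed, $N/k\to\infty$ and $\log N=k^{o(1)}$. We prove that, for every tight frame of $\R^N$, a real matrix with $\delta_k\le\delta$ has at least $(2/\rho_\delta-o(1))k\log(N/k)$ rows, where $\rho_\delta$ is explicit. Gaussian matrices attain this bound for all frames of bounded redundancy, including $D=I$, so they are optimal even in the leading constant. In this regime the condition $\delta_{ts}<t/(4-t)$ with fixed $t$ needs $(\Psi(t)-o(1))s\log(N/s)$ rows, where $\Psi(t)>17.9$, $\Psi(1)\approx33.5$ and $\Psi(t)\sim64/t$ as $t\to0$. We also prove the non-asymptotic lower bound $c\min\{N,\delta^{-2}k\log(eN/k)\}$ for $\delta\le1/2$ and $\max\{2,\log(1/\delta)\}\le k\le N$, which has the optimal order for $D=I$.
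\end{quote}

{\bf AMS Classification(2010)}:~~94A12, 42C15, 15B52, 60F10

\section{Introduction}

Compressed sensing seeks to reconstruct a signal $f\in\R^N$ from the data
\begin{align}\notag
b=\Phi f+z,
\end{align}
where $z$ is noise and the number $M$ of rows of $\Phi\in\R^{M\times N}$ should be as small as possible. Many signals become sparse only after analysis by a tight frame, that is, by a matrix $D\in\R^{N\times d}$ with columns $D_1,\dots,D_d$ and $DD^*=I$. For them one uses the $l_1$-analysis method
\begin{align}\label{ana}
\min_{g\in\R^N}\|D^*g\|_1\quad\mbox{subject to}\quad\Phi g-b\in\mathcal{B},
\end{align}
in which the set $\mathcal B$ describes the noise. Its guarantees are usually stated through the following notion of Cand\`es et al. \cite{CENR}.

\begin{definition}
($D$-RIP) A vector of $\R^N$ is called $k$-sparse in $D$ if it lies in the span of at most $k$ columns of $D$. The constant $\delta_k$ of $\Phi$ is the least $\delta\ge0$ such that
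\begin{align}\notag
(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2
\end{align}
for all such vectors $v$. A non-integer order is rounded up. We write $M_*(D,k,\delta)$ for the least number of rows of a real matrix with $\delta_k\le\delta$.
\end{definition}

Stable recovery by (\ref{ana}), when $D^*f$ is nearly $s$-sparse, was obtained under $\delta_{2s}<0.08$ in \cite{CENR}, under $\delta_s<0.307$ by Lin et al. \cite{LLS}, and under $\delta_s<1/3$ or $\delta_{2s}<1/\sqrt2$ by Zhang and Li \cite{ZL15}. Huang et al. \cite{HWZW} gave the family of conditions
\begin{align}\label{cond}
\delta_{ts}<\frac{t}{4-t},\qquad 0<t<\frac43 .
\end{align}
For $D=I$ this threshold is sharp \cite{CZ,ZL18}, and it is also sharp for the LASSO \cite{RZ}. The stated purpose of weakening the condition in \cite{HWZW} is, in part, to admit more matrices and less sparse signals. However, the order and the constant in (\ref{cond}) decrease together with $t$. To see how far these conditions can reach, one must know $M_*(D,k,\delta)$ as a function of both $k$ and $\delta$.

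For $D=I$, random matrices give $M_*=O(\delta^{-2}k\log(eN/k))$ \cite[Theorem 9.2]{FR}. For small $\delta$ and large $N$, the classical lower bounds have the orders $k\log(eN/k)$ and $\delta^{-2}k$ \cite[Chapters 10 and 6]{FR}, and $\delta^{-2}\log N/\log(1/\delta)$ \cite{Alon}; see also \cite{SB}. The constants of Gaussian matrices have been studied much more precisely \cite{BT,CJL,DJPY}, but this does not exclude that a designed matrix, or a favourable frame, does better. The optimality theorems for the Johnson--Lindenstrauss lemma \cite{LN,BGK} do not exclude it either, since they concern worst-case or random points and not sparse vectors.

In this paper we prove two lower bounds that hold for every matrix and every tight frame. The first concerns fixed $\delta$, with $N/k\to\infty$ and $\log N=k^{o(1)}$. For frames of bounded redundancy it matches the Gaussian upper bound including the leading constant, and so gives the exact asymptotic cost of (\ref{cond}). The second holds for all $2\le k\le N$ and $\delta\le1/2$. It shows that the factors $\delta^{-2}$ and $k\log(eN/k)$ multiply once $k\ge\log(1/\delta)$, until the trivial bound $N$ is reached. To our knowledge both results are new already for $D=I$.

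Section 2 contains the notation and four lemmas. The results are stated in Section 3 and proved in Section 4. Section 5 concludes the paper.

\section{Some technical lemmas}

Logarithms are natural, $x_+=\max\{x,0\}$, and $\|\cdot\|$, $\|\cdot\|_F$ are the operator and Frobenius norms. An \emph{atom} is a multiple $u$ of a column of $D$ with $\|u\|_2\le1$. All measures on atoms are finitely supported. Let $\pi_0$ be the law of the unit atom $\pm D_i/\|D_i\|_2$, where $i$ has probability $\|D_i\|_2^2/N$ and the sign is fair. It is symmetric, and tightness gives
\begin{align}\notag
\int uu^*\,d\pi_0=I/N .
\end{align}
Put $\varphi(\lambda)=\lambda-1-\log\lambda$. For $\rho>0$ let $\lambda_-(\rho)<1<\lambda_+(\rho)$ be the two solutions of $\varphi(\lambda)=\rho$. For $0<\delta<1$ set
\begin{align}\label{rho}
\alpha_\delta=\frac1{2\delta}\log\frac{1+\delta}{1-\delta},\qquad
\rho_\delta=\varphi\big((1+\delta)\alpha_\delta\big)=\varphi\big((1-\delta)\alpha_\delta\big).
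\end{align}
Thus $\lambda_\pm(\rho_\delta)=(1\pm\delta)\alpha_\delta$, and $\rho_\delta\sim\delta^2/2$ as $\delta\to0$.

The first lemma converts a bound on sparse vectors into a tail bound for one random atom. Its proof is in the manner of Maurey's empirical method.

\begin{lemma}\label{sel}
Let $\mu$ be a probability measure on atoms with $\int uu^*d\mu\preceq\beta I$. Suppose that $|\ip yz|\le\tau\|y\|_2$ whenever $y$ is $n$-sparse in $D$. Then
\begin{align}\notag
\int\big(\ip uz^2-\tau^2/n\big)_+\,d\mu\le\beta\tau^2 .
\end{align}
\end{lemma}
\noindent\textbf{Proof.}
Let $A=\{u:\ip uz^2>\tau^2/n\}$, and assume $p=\mu(A)>0$. Draw $u_1,\dots,u_n$ independently from $\mu$ conditioned on $A$. Put $y=\sum_l\ip{u_l}zu_l$ and $w=\E\ip{u_1}z^2>0$. The Cauchy--Schwarz inequality gives $\|\E\ip{u_1}zu_1\|_2^2\le w\beta/p$. Hence
\begin{align}\notag
(nw)^2=(\E\ip yz)^2\le\tau^2\E\|y\|_2^2\le\tau^2(nw+n^2w\beta/p).
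\end{align}
This says that $p(w-\tau^2/n)\le\beta\tau^2$. \qed

\medskip
The next lemma shrinks the atoms whose images are unusually long after whitening. The device comes from robust estimation of covariance \cite{Mar}.

\begin{lemma}\label{scale}
Let $\Phi\in\R^{M\times N}$, $0<\eps<1$ and $\eta>0$. There is a symmetric probability measure $\pi$ on atoms such that, with $\Sigma=\int\Phi u(\Phi u)^*d\pi$ and $K=(\Sigma+\eta I)^{-1}$,
\begin{align}\notag
\int uu^*d\pi\preceq I/N,\qquad \int\|u\|_2^2\,d\pi\ge\eps/2,\qquad
\ip{\Phi u}{K\Phi u}\le(1+\eps)M\ \mbox{ on }\operatorname{supp}\pi .
\end{align}
\end{lemma}
\noindent\textbf{Proof.}
For $S\succeq0$ define $r_S(u)\in(0,1]$ by
\begin{align}\notag
r_S(u)^{-2}=\max\left\{1,\ \frac{\ip{\Phi u}{(S+\eta I)^{-1}\Phi u}}{(1+\eps)M}\right\}.
\end{align}
The continuous map $S\mapsto\int r_S(u)^2\Phi u(\Phi u)^*d\pi_0$ sends $\{0\preceq S\preceq\Phi\Phi^*/N\}$ into itself. By Brouwer's theorem it has a fixed point $\Sigma$. Let $\pi$ be the law of $r_\Sigma(u)u$ under $\pi_0$. The first and third assertions are immediate. Moreover $M\ge\tr(K\Sigma)\ge(1+\eps)M\,\pi_0(r_\Sigma<1)$. So $\pi_0(r_\Sigma=1)\ge\eps/2$, which gives the second. \qed

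\medskip
The function $\varphi$ enters the lower bound through the following construction.

\begin{lemma}\label{tri}
Let $0<\rho'<\rho$ and $\eta>0$. There are an integer $R$, a strictly lower triangular matrix $C\in\R^{R\times R}$ with
\begin{align}\label{rows}
\sum_iC_{ji}^2\le\rho/R\quad\mbox{for all }j,\qquad C_{ji}^2\le\eta\rho/R\quad\mbox{for all }i,j,
\end{align}
and a unit vector $x$ such that $\|(I+C)^*x\|_2^2>\lambda_+(\rho')$. There is another such triple with $\|(I+C)^*x\|_2^2<\lambda_-(\rho')$.
\end{lemma}
\noindent\textbf{Proof.}
We choose the rows $A_j$ of $I+C$ in order, starting with $A_1=e_1$ and $\lambda_1=1$. Suppose that $y=\sum_{i\le j}x_iA_i$, where $\sum_{i\le j}x_i^2=1$ and $\|y\|_2^2=\lambda_j>0$. Put $A_{j+1}=e_{j+1}+\sqrt{\rho/R}\;y/\|y\|_2$. The eigenvalues of the Gram matrix of $y$ and $A_{j+1}$ are the roots of
\begin{align}\notag
(\lambda-\lambda_j)(\lambda-1)=\rho\lambda/R .
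\end{align}
One exceeds $\max\{1,\lambda_j\}$, and the other lies in $(0,\min\{1,\lambda_j\})$. Let $\lambda_{j+1}$ be always the larger root, or always the smaller one. The corresponding eigenvector gives the next $x$ and $y$.

The sequence $\lambda_j$ is monotone and $(\lambda_{j+1}-\lambda_j)\varphi'(\lambda_{j+1})=\rho/R$. By convexity $\varphi(\lambda_j)\le\rho$, so it stays in $[\lambda_-(\rho),\lambda_+(\rho)]$, where $\varphi'$ is Lipschitz. Also $(\lambda_{j+1}-\lambda_j)^2\le\rho\lambda_+(\rho)/R$. Summing over $j$, we get $\varphi(\lambda_R)=\rho-O(R^{-1/2})$, which exceeds $\rho'$ for large $R$.

To obtain the second inequality of (\ref{rows}), take $n\ge1/\eta$ and let $e\in\R^n$ be the unit vector with equal positive entries. Replace $(R,C,x)$ by $(Rn,\,C\otimes ee^*,\,x\otimes e)$. \qed

\medskip
The last lemma follows from Sidelnikov's inequality \cite{Sid}, whose short proof we include.

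\begin{lemma}\label{sid}
Let $\Phi\in\R^{M\times N}$ have $\delta_1\le1/2$. Let $u,u'$ be independent with law $\pi_0$, and put $Z=\ip{\Phi u}{\Phi u'}-\ip u{u'}$. For every integer $q\ge1$,
\begin{align}\notag
(\E Z^{2q})^{1/(2q)}\ge\tfrac12\,b_q^{1/(2q)}-N^{-1/(2q)},\qquad b_q=\prod_{i=0}^{q-1}\frac{2i+1}{M+2i}.
\end{align}
\end{lemma}
\noindent\textbf{Proof.}
If $\omega$ is uniform on the unit sphere of $\R^M$, then $\E\ip a\omega^{2q}=b_q\|a\|_2^{2q}$. The tensors $T=\E(\Phi u)^{\otimes2q}$ and $T_0=\E\,\omega^{\otimes2q}$ therefore satisfy $\ip T{T_0}\ge2^{-q}b_q$ and $\ip{T_0}{T_0}=b_q$. Hence $\E\ip{\Phi u}{\Phi u'}^{2q}=\ip TT\ge4^{-q}b_q$. On the other hand $\E\ip u{u'}^{2q}\le\E\ip u{u'}^2=1/N$. Now apply Minkowski's inequality. \qed

\section{Main results}

\noindent A. The leading constant

\begin{theorem}\label{main}
Fix $0<\delta<1$. Let $N,k\to\infty$ with $N/k\to\infty$ and $\log N=k^{o(1)}$. For every sequence of tight frames $D\in\R^{N\times d}$,
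\begin{align}\notag
M_*(D,k,\delta)\ge\left(\frac2{\rho_\delta}-o(1)\right)k\log\frac Nk,
\end{align}
where $\rho_\delta$ is given by (\ref{rho}). If in addition $\log(d/k)\sim\log(N/k)$, then
\begin{align}\notag
M_*(D,k,\delta)\sim\frac2{\rho_\delta}\,k\log\frac Nk,
\end{align}
and this is attained by scaled Gaussian matrices.
\end{theorem}

\begin{remark}
The regime contains $k=\lfloor N^\beta\rfloor$ for every $0<\beta<1$, and it allows $N/k$ to grow arbitrarily slowly. The additional hypothesis holds whenever $d/N$ is bounded. For small $\delta$ the constant $2/\rho_\delta$ is asymptotic to $4/\delta^2$.
\end{remark}

For $\delta=t/(4-t)$ one has $(1+\delta)\alpha_\delta=\frac2t\log\frac2{2-t}$. Since $\rho_\delta$ is continuous in $\delta$, we obtain the following corollary.

\begin{corollary}\label{cor1}
Fix $0<t<4/3$. Let $N,s\to\infty$ with $N/s\to\infty$ and $\log N=s^{o(1)}$. For every tight frame, a matrix satisfying (\ref{cond}) has at least $(\Psi(t)-o(1))s\log(N/s)$ rows, where
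\begin{align}\notag
\Psi(t)=\frac{2t}{\varphi\left(\frac2t\log\frac2{2-t}\right)} .
\end{align}
If $\log(d/s)\sim\log(N/s)$, then $(\Psi(t)+o(1))s\log(N/s)$ rows suffice.
\end{corollary}

\begin{remark}
The function $\frac2t\log\frac2{2-t}=\sum_{n\ge0}(t/2)^n/(n+1)$ is convex and increasing, and so is $\varphi$ on $[1,\infty)$. The denominator of $\Psi$ is thus convex and vanishes at $0$, so $\Psi$ is decreasing. We have $\Psi(t)\sim64/t$ as $t\to0$, and
\begin{align}\notag
\Psi(1/2)\approx96.8,\qquad\Psi(1)\approx33.5,\qquad\Psi(4/3)\approx17.97 .
\end{align}
\end{remark}

\begin{remark}
By Theorem \ref{main}, the constant belonging to $\delta_{2s}<1/\sqrt2$ is $4/\rho_{1/\sqrt2}\approx10.7$. In the above regime and for bounded redundancy, every condition (\ref{cond}) therefore costs more rows than this earlier one. For $D=I$, Gaussian matrices in fact recover all $s$-sparse vectors with the constant $2e\approx5.44$ \cite{DT}. Hence (\ref{cond}) loses a factor of more than $3$, however the matrix is designed.
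\end{remark}

\noindent B. A non-asymptotic bound

\medskip
Here $\delta$ and $t$ may depend on the other parameters.

\begin{theorem}\label{second}
There is an absolute constant $c_0>0$ such that, for every tight frame $D\in\R^{N\times d}$, every integer $2\le k\le N$ and every $0<\delta\le1/2$,
\begin{align}\notag
M_*(D,k,\delta)\ge c_0\min\left\{N,\ \frac{k\log(eN/k)}{\delta^2}\cdot\frac k{k+\log(1/\delta)}\right\}.
\end{align}
\end{theorem}

\begin{remark}
For $D=I$ and $k\ge\log(1/\delta)$, the bound is attained up to a constant by a Gaussian matrix \cite[Theorem 9.2]{FR} or by $\Phi=I$. For $k=2$ it has the order of Alon's bound \cite{Alon}.
\end{remark}

Taking $k=ts$ and $\delta=t/(4-t)$, so that $\log(1/\delta)\le\log(2s)$, gives the next corollary.

\begin{corollary}\label{cor2}
Let $0<t<4/3$, and let $ts$ be an integer with $2\le ts\le N$. For every tight frame, a matrix satisfying (\ref{cond}) has
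\begin{align}\notag
M\ge c_1\min\left\{N,\ \frac{s^2\log(eN/(ts))}{ts+\log s}\right\},
\end{align}
where $c_1>0$ is an absolute constant.
\end{corollary}

\begin{remark}
For $D=I$ this has the optimal order when $ts\ge\log s$, by the preceding remark. If $ts<\log s$, the bound is at least of order $\min\{N,s^2\}$. For $N\le s^A$ this is again optimal, because DeVore's matrices \cite{DV} have coherence at most $1/(4s)$ with $O_A(s^2)$ rows, and hence satisfy (\ref{cond}). In particular, the last factor in Theorem \ref{second} cannot be omitted.
\end{remark}

\section{Proofs of main results}

Throughout this section $L=\log(N/k)$.

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}

We begin with the upper bound, which is the usual net argument \cite{BDDW}. Fix $0<\rho''<\rho'<\rho_\delta$. Let $M=\lceil2kL/\rho''\rceil$, and let $\Phi$ have independent centered Gaussian entries of variance $1/M$. For a unit vector $v$, Chernoff's bound gives
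\begin{align}\notag
\PP\big(\|\Phi v\|_2^2\notin[\lambda_-(\rho'),\lambda_+(\rho')]\big)\le2e^{-M\rho'/2}.
\end{align}
For a fixed small $\eta$, take an $\eta$-net of the unit sphere of each span of $k$ columns. Together these have at most $\binom dk(3/\eta)^k\le e^{(1+o(1))kL}$ points, so with probability $1-o(1)$ no point is exceptional. If $\eta$ is small enough, it follows that $\|\Phi v\|_2^2\in[\lambda_-(\rho_\delta),\lambda_+(\rho_\delta)]$ for every unit $v$ that is $k$-sparse in $D$. Thus $\alpha_\delta^{-1/2}\Phi$ has $\delta_k\le\delta$.

For the lower bound we construct a badly distorted sparse vector from $R$ batches of random atoms. After each batch is drawn, the laws of the later batches are reweighted so that their means move in the direction of that batch. The construction is related to the greedy search for a large submatrix of a Gaussian matrix \cite{GL}. As our matrix is arbitrary, reweighting has to replace independence of the entries. We use random linear factors, an idea taken from Eldan's stochastic localization \cite{Eld}.

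\medskip
\noindent\emph{Step 1. The setting.}
Suppose that the lower bound fails. Then, for some $\rho_1>\rho_\delta$ and along a subsequence, there are matrices $\Phi$ with $\delta_k\le\delta$ and at most $2kL/\rho_1$ rows. Adding zero rows, we assume $M=\lfloor2kL/\rho_1\rfloor$. Fix $\rho_0\in(\rho_\delta,\rho_1)$ and $0<\eps\le1/10$ such that
\begin{align}\label{budget}
(1+6\eps)(1+\eps)\rho_0\le(1-\eps)\rho_1 .
\end{align}

All statements below are for large $N$. We write $X\lesssim Y$ if $X\le L^{O(1)}Y$, uniformly over any atoms involved. A sequence is \emph{negligible} if it is $O(L^{-A})$ for every $A$. By hypothesis, every fixed positive power of $1/k$ or of
\begin{align}\notag
\theta=e^{-\eps L}
\end{align}
is negligible. A random quantity is negligible if its modulus is bounded by a negligible sequence with probability $1-o(1)$. By Markov's inequality, it suffices that its first or second absolute moment be negligible.

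Take $\pi,\Sigma,K$ from Lemma \ref{scale} with $\eta=1/(ML)$. Put $\kappa=\int\|u\|_2^2d\pi\ge\eps/2$ and $\Gamma=\Sigma K$. Then
\begin{align}\label{K}
\|K\|\lesssim k,\qquad0\preceq\Gamma\preceq I,\qquad\tr\big((I-\Gamma)^2\Sigma\big)\le M\eta=1/L .
\end{align}
We denote the images of atoms $u,u',u_l$ under $\Phi$ by $a,a',a_l$, so that $\|a\|_2^2\le2$. For a probability measure $\mu$ on atoms put $\bar a_\mu=\int a\,d\mu$ and $\Sigma_\mu=\int aa^*d\mu$. We call $\mu$
\begin{itemize}
\item \emph{diffuse} if $\mu\le e^{(1-\eps)L}\pi$;
\item \emph{balanced} if $k\|\Sigma_\mu-\Sigma\|_F^2$ and $\int\|u\|_2^2d\mu-\kappa$ are negligible.
\end{itemize}
The measure $\pi$ has both properties, and $\bar a_\pi=0$.

Let $\mu$ be diffuse. Then $\int uu^*d\mu\preceq(\theta/k)I$. Lemma \ref{sel} with $z=\Phi^*w$ and $n=k$ gives, for all $w\in\R^M$,
\begin{align}\label{tail}
\int\big(\ip aw^2-2\|w\|_2^2/k\big)_+\,d\mu\le2\theta\|w\|_2^2/k .
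\end{align}
In particular,
\begin{align}\label{op}
\|\bar a_\mu\|_2^2\le\|\Sigma_\mu\|\le4/k,\qquad\|\Sigma_\mu\|_F^2\le8/k .
\end{align}
Furthermore, every real function $\psi$ on atoms satisfies
\begin{align}\label{cut}
\max\left\{\Big\|\int\psi a\,d\mu\Big\|_2^2,\ \Big\|\int\psi aa^*d\mu\Big\|_F^2\right\}
\le\frac4k\left(\|\psi\|_{L^1(\mu)}^2+\theta\|\psi\|_{L^2(\mu)}^2\right).
\end{align}
For the first term, use $|\ip aw|\le\sqrt{2/k}+(\ip aw^2-2/k)_+^{1/2}$ for a unit vector $w$, and then (\ref{tail}). The second term equals $\iint\psi(u)\psi(u')\ip a{a'}^2d\mu\,d\mu$. By (\ref{tail}),
\begin{align}\label{pair}
\int\big(\ip a{a'}^2-4/k\big)_+\,d\mu(u')\le4\theta/k\quad\mbox{for every }u,
\end{align}
and it remains to use $2|\psi(u)\psi(u')|\le\psi(u)^2+\psi(u')^2$ on this excess.

\medskip
\noindent\emph{Step 2. One reweighting.}

\medskip
\noindent\textbf{Claim.} \emph{Let $\mu,\nu$ be diffuse and balanced. Fix an integer $R$ and a number $0<h\le\eps/10$. Put $m=\lfloor k/R\rfloor$, and let $c\in\R$ satisfy $c^2M\le2hL$. Draw $u_1,\dots,u_m$ independently from $\nu$, and set $\xi=m^{-1/2}\sum_l(a_l-\bar a_\nu)$. With probability $1-o(1)$ there is a balanced probability measure $\mu'\le e^{(1+6\eps)hL}\mu$ for which $k\|\bar a_{\mu'}-\bar a_\mu-c\Gamma\xi\|_2^2$ is negligible.}

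\medskip
To prove this, let $V=\Sigma_\nu-\bar a_\nu\bar a_\nu^*$ be the covariance of $\xi$. By (\ref{op}), $\|V\|\le4/k$ and $k\|V-\Sigma\|_F^2$ is negligible. As $c^2=O(1/k)$, we have $\|c^2KVK\|\lesssim1$. For $u,u'\in\operatorname{supp}\mu$ define
\begin{gather}
\notag X_l(u)=cm^{-1/2}\ip{Ka}{a_l-\bar a_\nu},\qquad\omega(u)=\prod_{l=1}^m\big(1+X_l(u)\big),\\
\notag\gamma(u,u')=m\,\E X_1(u)X_1(u')=c^2\ip{KVKa}{a'} .
\end{gather}
We first compute the moments of the signed measure $\omega\mu$ on a good set $G$. Then we remove the atoms whose weight is negative or too large.

Since $K\Sigma K\preceq K$, Lemma \ref{scale} gives
\begin{align}\notag
\gamma(u,u)\le2(1+\eps)hL+\ip a{Ba},\qquad B=c^2K(V-\Sigma)K .
\end{align}
Here $\int|\ip a{Ba}|\,d\mu\le\|B\|_F\|\Sigma_\mu\|_F\lesssim\sqrt k\,\|V-\Sigma\|_F$ is negligible. Hence the complement of
\begin{align}\notag
G=\{u:\gamma(u,u)\le2(1+2\eps)hL\}
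\end{align}
has negligible $\mu$-measure. On $G\times G$ we have $|\gamma|\le\eps L/4$, that is, $e^{|\gamma|}\le\theta^{-1/4}$. Put $\Sigma_G=\int_Gaa^*d\mu$. By (\ref{cut}), both $k\|\Sigma_G-\Sigma\|_F^2$ and $k\|\int_Ga\,d\mu-\bar a_\mu\|_2^2$ are negligible.

Write $\omega(u)=1+c\ip{Ka}\xi+\omega_2(u)$. Products of the $X_l$ over different index sets are orthogonal. So the covariance kernels of $\omega-1$ and of $\omega_2$ are
\begin{align}\notag
Q_1=(1+\gamma/m)^m-1,\qquad Q_2=Q_1-\gamma,
\end{align}
and $|Q_1|\le|\gamma|e^{|\gamma|}$, $|Q_2|\le\gamma^2e^{|\gamma|}$. Applying (\ref{tail}) with $w=c^2KVKa$, we get for every $u$
\begin{align}\notag
\int\gamma^2\,d\mu(u')\lesssim1/k,\qquad\int_{|\gamma|>k^{-1/3}}\gamma^2\,d\mu(u')\lesssim\theta/k .
\end{align}
From now on, double integrals are over $G\times G$ with respect to $\mu\times\mu$. Splitting them at $|\gamma|=k^{-1/3}$ yields
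\begin{align}\notag
\iint Q_1^2\lesssim1/k,\qquad\iint Q_2^2\lesssim(k^{-2/3}+\theta^{1/2})/k .
\end{align}
Let $\phi(u)$ be either $1$ or $\|u\|_2^2$. Using (\ref{op}) and (\ref{pair}), we obtain
\begin{align}
\notag\E\Big(\int_G(\omega-1)\phi\,d\mu\Big)^2&\le\iint|Q_1|\lesssim k^{-1/2},\\
\notag k\,\E\Big\|\int_G(\omega-1)aa^*d\mu\Big\|_F^2&=k\iint Q_1\ip a{a'}^2\\
\notag&\le4\iint|Q_1|+4\theta\max_{G\times G}|Q_1|\lesssim k^{-1/2}+\theta^{3/4},\\
\notag k\,\E\Big\|\int_G\omega_2\,a\,d\mu\Big\|_2^2&\le k\Big(\iint Q_2^2\Big)^{1/2}\|\Sigma_\mu\|_F\lesssim k^{-1/3}+\theta^{1/4},\\
\notag k\,\E\Big\|\int_Gc\ip{Ka}\xi a\,d\mu-c\Gamma\xi\Big\|_2^2&=k\,\E\|c(\Sigma_G-\Sigma)K\xi\|_2^2\lesssim k\|\Sigma_G-\Sigma\|_F^2 .
\end{align}
Consequently the following four quantities are negligible:
\begin{equation}\label{four}
\begin{gathered}
\int_G\omega\,d\mu-1,\qquad\int_G\omega\|u\|_2^2\,d\mu-\kappa,\\
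k\Big\|\int_G\omega aa^*d\mu-\Sigma\Big\|_F^2,\qquad k\Big\|\int_G\omega a\,d\mu-\bar a_\mu-c\Gamma\xi\Big\|_2^2 .
\end{gathered}
\end{equation}

Now put $T=\frac12e^{(1+6\eps)hL}$ and
\begin{align}\notag
G'=\{u\in G:\ \max_l|X_l(u)|\le\eps,\ \omega(u)\le T\},\qquad\psi=\omega1_{G\setminus G'} .
\end{align}
Fix $u\in G$, so that $\E\omega(u)^2\le\theta^{-1/4}$. The vector $w=cm^{-1/2}Ka$ has $\|w\|_2\lesssim1$, and so $\ip w{\bar a_\nu}=o(1)$. On the event $|X_1|>\eps$ we therefore have $X_1^2\le2(\ip{a_1}w^2-2\|w\|_2^2/k)_+$. By (\ref{tail}) for $\nu$,
\begin{align}\label{jump}
m\,\E[X_1^2;\,|X_1|>\eps]\lesssim\theta .
\end{align}
Thus $\PP(\max_l|X_l|>\eps)\lesssim\theta$, and the Cauchy--Schwarz inequality gives
\begin{align}\notag
\E\big[|\omega|;\,\max_l|X_l|>\eps\big]\lesssim\theta^{3/8}.
\end{align}
For $|x|\le\eps$, Taylor's formula gives
\begin{align}\notag
(1+x)^{1+\eps}\le1+(1+\eps)x+\frac{\eps(1+\eps)}{2(1-\eps)}x^2 .
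\end{align}
By (\ref{jump}) and $\E X_1=0$, we have $m\,\E[X_1;|X_1|\le\eps]=o(1)$. Also $(1+\eps)(1+2\eps)\le(1-\eps)(1+5\eps)$. Independence of the $X_l$ now gives
\begin{align}\notag
\E\big[\omega;\ \omega>T,\ \max_l|X_l|\le\eps\big]
&\le T^{-\eps}\big(\E[(1+X_1)^{1+\eps};\,|X_1|\le\eps]\big)^m\\
\notag&\le2T^{-\eps}e^{\eps(1+5\eps)hL}\le4e^{-\eps^2hL}.
\end{align}
Integrating over $u\in G$, we see that $\E\|\psi\|_{L^1(\mu)}$ and $\theta\,\E\|\psi\|_{L^2(\mu)}^2$ are negligible. By (\ref{cut}), the quantities (\ref{four}) stay negligible when $G$ is replaced by $G'$.

On $G'$ we have $0<\omega\le T$. Let $\mu'$ be $1_{G'}\omega\mu$ divided by its mass, which differs from $1$ by a negligible amount. Then $\mu'\le2T\mu$ with probability $1-o(1)$. The division adds only negligible errors, because $k\|\Sigma\|_F^2$ and $k\,\E\|\bar a_\mu+c\Gamma\xi\|_2^2$ are bounded. The claim is proved.

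\medskip
\noindent\emph{Step 3. The distorted vector.}
Let $(R,C,x)$ be either triple of Lemma \ref{tri}, with $\rho'=\rho_\delta$, $\rho=\rho_0$ and $\eta=\eps/10$. It does not depend on $N$. Put $\lambda=\|(I+C)^*x\|_2^2>0$ and
\begin{align}\notag
m=\lfloor k/R\rfloor,\qquad c_{ji}=C_{ji}/\sqrt m,\qquad h_{ji}=(1+\eps)RC_{ji}^2/\rho_1 .
\end{align}
Then $c_{ji}^2M\le2h_{ji}L$. By (\ref{rows}) and (\ref{budget}),
\begin{align}\label{sumh}
h_{ji}\le\eps/10,\qquad(1+6\eps)\sum_ih_{ji}\le1-\eps .
\end{align}

Start with $\mu_1=\dots=\mu_R=\pi$. At stage $i=1,\dots,R$, draw $u_1,\dots,u_m$ independently from $\nu=\mu_i$, and set
\begin{align}\notag
v_i=m^{-1/2}\sum_lu_l,\qquad\xi_i=\Phi v_i-\sqrt m\,\bar a_\nu .
\end{align}
For every $j>i$ with $C_{ji}\ne0$, replace $\mu_j$ by the measure which the claim provides for this sample, with $c=c_{ji}$ and $h=h_{ji}$. The measures stay balanced, and by (\ref{sumh}) they stay diffuse.

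With probability $1-o(1)$ the sample also satisfies
\begin{equation}\label{orth}
\begin{gathered}
\|v_i\|_2^2=\kappa+o(1),\qquad\|\xi_i\|_2^2=\tr\Sigma+o(1),\qquad\|(I-\Gamma)\xi_i\|_2=o(1),\\
\ip{v_i}{v_{i'}}=o(1),\qquad\ip{\xi_i}{\xi_{i'}}=o(1)\qquad(i'<i).
\end{gathered}
\end{equation}
Indeed, let $y$ be $m^{-1/2}$ times a sum of $m$ independent copies of a centered vector of bounded norm, whose covariance $W$ has $\|W\|=o(1)$. Then $\|y\|_2^2$ has mean $\tr W$ and variance $O(1/m+\|W\|_F^2)=o(1)$. The inner product of $y$ with a given bounded vector has second moment $o(1)$. This applies to $\xi_i$, whose covariance $V$ satisfies $|\tr V-\tr\Sigma|\le\sqrt M\|V-\Sigma\|_F=o(1)$. It also applies to $v_i-\E v_i$, since $\int uu^*d\nu\preceq(\theta/k)I$, and the same inequality gives $\|\E v_i\|_2^2\le\theta$. Finally, (\ref{K}) gives $\E\|(I-\Gamma)\xi_i\|_2^2\le1/L+\sqrt M\|V-\Sigma\|_F=o(1)$.

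At each stage we fix one sample for which (\ref{orth}) and the finitely many applications of the claim all hold, and then pass to the next stage. In the end, with errors measured in the Euclidean norm,
\begin{align}\notag
\Phi v_j=\xi_j+\sum_{i<j}C_{ji}\Gamma\xi_i+o(1)=\sum_i(I+C)_{ji}\,\xi_i+o(1).
\end{align}
The vector $v=\sum_jx_jv_j$ is a combination of $Rm\le k$ atoms. By (\ref{orth}), $\|v\|_2^2=\kappa+o(1)$ and $\|\Phi v\|_2^2=\lambda\tr\Sigma+o(1)$. The $D$-RIP therefore gives
\begin{align}\notag
(1-\delta)\kappa-o(1)\le\lambda\tr\Sigma\le(1+\delta)\kappa+o(1).
\end{align}
This holds, with the same $\kappa$ and $\Sigma$, for a constant $\lambda'>(1+\delta)\alpha_\delta$ and for a constant $\lambda''<(1-\delta)\alpha_\delta$. As $\kappa\ge\eps/2$, it follows that $(1-\delta)\lambda'\le(1+\delta)\lambda''$. But the left side exceeds $(1-\delta^2)\alpha_\delta$, and the right side is less than this number. The contradiction proves the theorem. \qed

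\bigskip
\noindent\textbf{Proof of Theorem \ref{second}.}

Here a single batch of random atoms suffices. Testing a random set against the elements most correlated with it is the method of Erd\H{o}s and Spencer for discrepancy in graphs \cite{ES}.

Let $\Phi\in\R^{M\times N}$ have $\delta_k\le\delta$. We may assume $M\le N/16$. Since $\Phi$ is injective on the span of $k$ independent columns, $k\le M$, and so $L\ge\log16$. Put $m=\lfloor k/2\rfloor$ and $\Lambda=m+2\log(m/\delta)$. As $m\ge k/3$ and $\Lambda\le2(k+\log(1/\delta))$, it is enough to prove that
\begin{align}\label{goal}
M\ge c\,\frac{m^2L}{\delta^2\Lambda}
\end{align}
for an absolute constant $c>0$.

Let $H=\Phi^*\Phi-I$. Let $u,u_1,\dots,u_m$ be independent with law $\pi_0$, and put $Z_l=\ip u{Hu_l}$. If $y$ and $v$ are $m$-sparse in $D$, they lie in a common span of $k$ columns, so $|\ip y{Hv}|\le\delta\|y\|_2\|v\|_2$. By Lemma \ref{sel}, every such $v$ satisfies
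\begin{align}\label{one}
\E_u\big(\ip u{Hv}^2-\delta^2\|v\|_2^2/m\big)_+\le\delta^2\|v\|_2^2/N .
\end{align}

\noindent\emph{Case 1: $L\le2\Lambda$.}
By Lemma \ref{sid} with $q=1$, we have $\sigma^2:=\E Z_1^2\ge1/(16M)$. Take $v=\sum_lg_lu_l$, where $g$ is an independent standard Gaussian vector. Let $\zeta$ be the component of $g$ along $(Z_1,\dots,Z_m)$, or along $e_1$ if that vector vanishes. Then $\zeta$ is standard Gaussian and independent of the atoms. If $W$ is the Gram matrix of $u_1,\dots,u_m$, then $\E\|W\|\le1+\E\|W-I\|_F\le1+m/\sqrt N$. Hence
\begin{align}\notag
\E[\ip u{Hv}^2\mid\zeta]=m\sigma^2\zeta^2,\qquad\E[\|v\|_2^2\mid\zeta]\le m+(1+m/\sqrt N)\zeta^2 .
\end{align}
Averaging (\ref{one}) over $v$ and using Jensen's inequality conditionally on $\zeta$, we get
\begin{align}\notag
\E(w\zeta^2-1)_+\le\frac mN\le\frac12e^{-L},\qquad w=\frac{m\sigma^2}{\delta^2}-\frac1m-\frac1{\sqrt N}.
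\end{align}
If $w>0$, the left side is at least $\PP(\zeta^2\ge2/w)\ge\frac12e^{-2/w}$. So $w\le2/L$ in any case. Since $L\le\sqrt N$, it follows that $m\sigma^2/\delta^2\le1/m+3/L$. Therefore
\begin{align}\notag
M\ge\frac{m\min\{m,L\}}{64\delta^2}\ge\frac{m^2L}{128\delta^2\Lambda}.
\end{align}

\noindent\emph{Case 2: $L>2\Lambda$ and $m/\delta\ge130$.}
Take $v=\sum_lu_l$. Then $\|v\|_2^2$ has mean $m$ and variance $2m(m-1)/N$, so $\PP(\|v\|_2^2>2m)\le2/N$. Together with (\ref{one}), this gives
\begin{align}\notag
\PP\Big(\Big|\sum_lZ_l\Big|>2\delta\Big)\le\frac{m+2}N\le2e^{-L}\le e^{-L/2}.
\end{align}
Given $u$, the $Z_l$ are independent, symmetric and identically distributed. For $1\le j\le m$, the conditional probability of the above event is thus at least $\PP(Z_1>2\delta/j\mid u)^j$. Jensen's inequality gives $\PP(|Z_1|>2\delta/j)\le2e^{-L/(2j)}$. Choosing $j=\lceil2\delta/x\rceil$ and recalling that $|Z_1|\le\delta$, we find
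\begin{align}\notag
\PP(|Z_1|>x)\le2e^{-Lx/(8\delta)}\qquad\mbox{for all }x\ge2\delta/m .
\end{align}
Let $q=\lfloor L/\Lambda\rfloor$. Integrating the tail, we obtain
\begin{align}\notag
(\E Z_1^{2q})^{1/(2q)}\le\frac{2\delta}m+\frac{16q\delta}L\le\frac{18\delta}m .
\end{align}
Also $N^{-1/(2q)}\le e^{-\Lambda/2}\le\delta/m$, and $b_q^{1/q}\ge q/(e(M+2q))$. Lemma \ref{sid} now gives $M+2q\ge qm^2/(4000\delta^2)$. Since $m/\delta\ge130$, we have $M\ge qm^2/(8000\delta^2)$. As $q\ge L/(2\Lambda)$, this proves (\ref{goal}).

\medskip
\noindent\emph{Case 3: $m/\delta<130$.}
It suffices to show that $M$ is at least a constant multiple of $L$. Take a maximal set of unit atoms with pairwise inner products at most $1/2$ in modulus. Each of its members $u'$ has $\PP(|\ip u{u'}|>1/2)\le4/N$, so there are at least $N/4$ members. Their images under $\Phi$ are $1/\sqrt2$-separated and lie in the ball of radius $\sqrt{3/2}$. Comparing volumes gives $N/4\le5^M$, and (\ref{goal}) follows because $N\ge32$. \qed

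\section{Conclusions}

We have shown that no real matrix and no tight frame can achieve a fixed $D$-RIP constant with asymptotically fewer rows than a Gaussian matrix needs for $D=I$, provided that $N/k\to\infty$ and $\log N=k^{o(1)}$. In this regime the condition $\delta_{ts}<t/(4-t)$ of \cite{HWZW} requires $(\Psi(t)-o(1))s\log(N/s)$ measurements, and this number is attained for frames of bounded redundancy. Theorem \ref{second} gives a bound without asymptotic assumptions, which has the optimal order for $D=I$ when $k\ge\log(1/\delta)$. We have not determined the leading constant outside the above regime. Nor have we determined the order for arbitrary $N$ when $k$ is much smaller than $\log(1/\delta)$; for $k=2$ this is a classical problem on spherical codes.

\end{document}
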